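# Sample Sizes for Exchanging Spherical Data and Gaussian White Noise below Smoothness d/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare a sample from a density on the sphere $S_d$ with an observation of the root density in Gaussian white noise, allowing the two experiments to have different sample sizes. The densities belong to a Hölder ball of smoothness $s$ and are bounded away from zero. For $0<s<d/2$, where asymptotic equivalence fails, we find the order of both Le Cam deficiencies for every pair of sample sizes. A sample of size $N$ can asymptotically replace white noise of size $n$ if and only if $N/n^{1/2+d/(4s)}\to\infty$. White noise of size $N$ can replace a sample of size $n$ if and only if $N\log n/n^{d/(2s)}\to\infty$. For the same $s$ we show that $d/(2s)$ is the critical exponent for the existence of any Gaussian shift experiment between samples of sizes $n$ and $N$. For $s\ge d/2$ the formulas for the deficiencies remain valid when $N\ge n^{1+c}$ with a fixed $c>0$. The same proofs cover densities on a Euclidean cube.

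**AMS 2000 subject classifications**

Primary: 62B15
Secondary: 62G07, 62H11, 62G20

**Key words and phrases**

additional observations, asymptotic equivalence, deficiency, density estimation, Gaussian shift experiment, minimax risk, spherical data.

## 1 Introduction

We will determine how many observations it takes to pass from density estimation to a Gaussian experiment, and back, when the densities are too rough for the two to be asymptotically equivalent. Let $\mathbf F$ be a Hölder ball of smoothness $s$, consisting of densities on the unit sphere $S_d\subset\mathbf R^{d+1}$ which are bounded away from zero. In the experiment $D_n$ we have $n$ independent observations with density $f\in\mathbf F$. In the experiment $W_n$ we observe $2\sqrt f$ in Gaussian white noise of level $n^{-1/2}$.

Klemelä (2003) showed that localized versions of $D_n$ converge weakly to Gaussian shift experiments. He obtained lower bounds for the pointwise risk from one local neighbourhood, and for the integrated risk from a partition of the sphere into many. This raises the question whether the local Gaussian approximations can be joined into one approximation which serves for all decision problems, and for upper bounds as well as lower bounds. Such an approximation is measured by the deficiency $\delta(E,E')$, which is small when the data of $E'$ can be simulated from the data of $E$.

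On the unit interval, Nussbaum (1996) proved that $\delta(D_n,W_n)$ and $\delta(W_n,D_n)$ tend to zero when $s>1/2$. Constructive proofs were given by Carter (2002), under stronger assumptions, and by Brown, Carter, Low and Zhang (2004). Ray and Schmidt-Hieber (2018) found the exact order of these deficiencies for $1/2<s\le1$. For regression, equivalence with white noise holds when $s>d/2$, see Reiß (2008) for the cube and Kroll (2025) for the sphere. Efromovich and Samarov (1996), for regression, and Brown and Zhang (1998), also for densities, showed that equivalence fails at low smoothness. These negative results concern equal sample sizes. They leave open whether a few more observations would repair the approximation, and which of the two experiments is the harder one to imitate.

We answer both questions. Theorem 4.4 shows that for $0<s<d/2$, uniformly in $n\ge1$ and $N\ge2$,

$$\delta(D_N,W_n)\asymp\min\Big\{1,\ \sqrt n\,\big(N^2/n\big)^{-s/d}\Big\},\tag{1}$$

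$$\delta(W_N,D_n)\asymp\min\Big\{1,\ \sqrt n\,\big(N\log N\big)^{-s/d}\Big\}.\tag{2}$$

For $s\ge d/2$ the same formulas hold when $N\ge n^{1+c}$ with a fixed $c>0$. We do not determine the deficiencies for $s\ge d/2$ when $N$ is closer to $n$ than this.

Thus for $s<d/2$ the critical values of $N$ are $n^{1/2+d/(4s)}$ and $n^{d/(2s)}/\log n$. For example, on $S_2$ with $s=1/2$ they are $n^{3/2}$ and $n^2/\log n$. For comparison, simulating from a rate optimal estimate of $f$ gives in both directions the sufficient condition $N/n^{1+d/(2s)}\to\infty$. The first critical value is the square root of this sample size.

The asymmetry has the following explanation. Perturb the density by $\pm\epsilon$ on each of $M$ cells, where $M$ is larger than the sample sizes. A sample point gives the sign of its own cell a posterior mean of order $\epsilon$, and says nothing about the other cells. White noise of size $n$ gives every sign a posterior mean of order $\epsilon\sqrt{n/M}$. To imitate white noise, a sample has to match the sum of the absolute posterior means, which requires $M\lesssim N^2/n$. To imitate a sample, white noise has to match the largest ones, which requires $M\lesssim N\log N$. The part of the density beyond resolution $M$ costs $\sqrt nM^{-s/d}$.

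One might suspect that $W_n$ is the wrong Gaussian experiment at low smoothness. Theorem 5.1 therefore allows an arbitrary Gaussian shift, whose mean is any function of $f$ with values in any separable Hilbert space. For $s<d/2$, such an experiment can lie asymptotically between $D_n$ and $D_N$ only if $N\log n/n^{d/(2s)}\to\infty$, and one exists if $N\ge n^{d/(2s)+c}$.

Additional observations within one model have been studied by Le Cam (1974), Mammen (1986), Low and Zhou (2007), and Axelrod et al. (2024). Our constructions use several known devices:

- rejection sampling with unbiased estimates of the acceptance probability, see Łatuszyński et al. (2011);
- bias reduction by Taylor expansions with independent copies of the data, see Nemirovski (2000);
- modification of a normal density to turn discrete data into Gaussian data, as in Ma and Wu (2015);
- passage from a signed kernel to its positive part, as in Lou, Bresler and Pananjady (2024).

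The comparison of Bayes risks under a product prior in Section 4 follows the plan of Brown and Zhang (1998), with different decision problems.

Section 2 gives the definitions and two general conditions on $\mathbf F$. Upper bounds are proved in Section 3 and lower bounds in Section 4. The conditions are verified for the Euclidean case in Section 4.1 and for the spherical case in Section 4.2. Section 5 treats arbitrary Gaussian shift experiments.

## 2 Basic Concepts

All sample spaces are standard Borel spaces, and $\|P-P'\|=\sup_A|P(A)-P'(A)|$. For experiments $E=(P_f:f\in\mathbf F)$ and $E'=(P'_f:f\in\mathbf F)$ the *deficiency* is

$$\delta(E,E')=\inf_K\sup_{f\in\mathbf F}\|KP_f-P_f'\|,$$

where $K$ runs over Markov kernels, see Le Cam (1986). We say that $P'_f$ can be *produced with error $e$* if the supremum is at most $e$ for some $K$. Errors add when kernels are composed, or applied to independent data. For a loss with values in $[0,1]$, the minimax risks over randomized decision functions satisfy

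$$R(E)-R(E')\le\delta(E,E').\tag{3}$$

The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. We use the facts that $\|P-P'\|\le H(P,P')$, that $H^2(P,P')\le\int(p-p')^2/p$, and that $H^2$ is subadditive over products.

Let $\mathbf H$ be a separable Hilbert space, and let $X(h)$, $h\in\mathbf H$, be a jointly measurable standard Gaussian process under a measure $G_0$, with expectation $\mathrm E_0$. The Gaussian shift measure $G_h$ is given by

$$\Lambda_h=\frac{dG_h}{dG_0}=\exp\Big\{X(h)-\frac12\|h\|^2\Big\}.$$

With $\Phi$ the standard normal distribution function,

$$\mathrm E_0\Lambda_h\Lambda_{h'}=e^{\langle h,h'\rangle},\qquad\|G_h-G_{h'}\|=2\Phi\big(\tfrac12\|h-h'\|\big)-1,\qquad H(G_h,G_{h'})\le\tfrac12\|h-h'\|.\tag{4}$$

Let $\mathbf F$ be a set of densities on a measure space $(\mathcal X,\mu)$. With $\mathbf H=L_2(\mu)$, define

$$D_n=(P_f^n:f\in\mathbf F),\qquad W_n=\big(G_{2\sqrt{nf}}:f\in\mathbf F\big).$$

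These experiments do not change if $\mathcal X$ is mapped isomorphically, up to null sets, onto another space. Nor do they change if $\mu$ is replaced by $w\,d\mu$ with $w>0$, because $h\mapsto h/\sqrt w$ is a unitary map between the two $L_2$-spaces. Each of the conditions (A) and (B) below is required to hold only after some such change.

Fix $s>0$ and $d\ge1$, and put $\alpha=s/d$ and $m=\lfloor s\rfloor$. Let $\mathcal X$ be a disjoint union of finitely many copies of $[0,1]^d$, with Lebesgue measure. A *cell of level $j$* is a dyadic cube of side $2^{-j}$. Its volume is $1/M_j$, where $M_j=2^{jd}$. Let $V_j$ be the space of functions which are polynomials of degree at most $m$ on every such cell, and let $Q_j$ be the orthogonal projection onto $V_j$.

The kernel $q_j(x,y)$ of $Q_j$ vanishes unless $x$ and $y$ lie in the same cell, and $|q_j|\le CM_j$ by scaling. Thus the $Q_j$ are uniformly bounded in the supremum norm. The space $V_{j+1}\ominus V_j$ has an orthonormal basis with a fixed number $r$ of functions supported on each cell $A$ of level $j$ (Alpert 1993). We collect these into a vector $\psi_A$, so that $|\psi_A|\le CM_j^{1/2}$.

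Let $\mathbf A(s,L)$ be the set of densities on this $\mathcal X$ for which

$$1/L\le f\le L,\qquad\|f-Q_jf\|_\infty\le LM_j^{-\alpha}\quad\text{for all }j\ge0.$$

The upper bounds use the first of the following conditions, and the lower bounds use the second.

**(A)** $\mathbf F\subset\mathbf A(s,L)$ for some $L\ge1$.

**(B)** The measure $\mu$ is a probability measure, and there is $a\in\,]0,1/2]$ with the following property. For every integer $M\ge1$ there are functions $g_1,\dots,g_M$ with disjoint supports and a common symmetric distribution under $\mu$, such that $|g_j|\le1$, $\int g_j^2d\mu\ge a/M$, and

$$f_\xi=1+\epsilon\sum_{j=1}^M\xi_jg_j\in\mathbf F\qquad\text{for all }\xi\in\{-1,1\}^M,\ 0<\epsilon\le aM^{-\alpha}.$$

Under (B) we also have $\int g_j^2d\mu\le\mu(g_j\ne0)\le1/M$.

The positive constants $c$, $C$, and those implied by $O(\cdot)$ and $\asymp$, never depend on $n$, $N$, $f$, the level $j$, or the point $x\in\mathcal X$.

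**Lemma 2.1** *If $f\in\mathbf A(s,L)$, then $\|\sqrt f-Q_j\sqrt f\|_\infty\le CM_j^{-\alpha}$ for all $j\ge0$.*

*Proof.* We may assume that $j$ is so large that $1/(2L)\le Q_jf\le2L$. Put $\vartheta=1-s/(m+1)>0$ and let $1\le k\le m+1$. By equivalence of norms on polynomials, the derivatives of order $k$ of $Q_{i+1}f-Q_if$ are $O(2^{i(k-s)})=O(2^{ik\vartheta})$ inside the cells of level $i+1$. Summing over $i<j$, the derivatives of order $k$ of $Q_jf$ are $O(2^{jk\vartheta})$.

By the chain rule, the derivatives of order $m+1$ of $\sqrt{Q_jf}$ are $O(2^{j(m+1)\vartheta})=O(2^{j(m+1-s)})$. By Taylor's theorem, $\sqrt{Q_jf}$ is uniformly within $C2^{-js}$ of an element of $V_j$, and hence so is $\sqrt f$. The assertion follows because $Q_j$ is bounded and fixes $V_j$. □

## 3 Upper Bounds

In this section we assume (A), fix $0<b<1$, and suppose that $N\ge2$ and $1\le n\le N^{1-b}$. The bounds are trivial for bounded $N$, so $N$ is assumed large. Put

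$$\gamma=\frac b{20+4\alpha},$$

and let $u$ be the level for which $N^{1-\gamma}\le M_u<2^dN^{1-\gamma}$.

### 3.1 From white noise to a sample

Rejection sampling needs a nonnegative estimate of $f(x)$ with small bias, while the variance may be large. The logarithm in the next theorem is gained by estimating the fine part of $\sqrt f$ through the indicator of a rare event.

**Theorem 3.1** *Under (A), if $n\le N^{1-b}$, then $\delta(W_N,D_n)\le C\sqrt n\,(N\log N)^{-\alpha}$.*

*Proof.* Let $J$ be an integer with $Jb/2\ge\alpha+2$. Adjoin $2J-1$ independent processes with law $G_0$ to the observation, and apply an orthogonal matrix whose first column is constant. This gives $2J$ independent copies of $W_{N/(2J)}$. Put $g=\sqrt f$. After scaling, each copy has the form

$$Y(h)=\langle g,h\rangle+\big(J/(2N)\big)^{1/2}X(h),$$

where $X$ is a standard Gaussian process.

Firstly, we construct from one copy a nonnegative estimate of $g(x)$. Let $v$ be the level with $M_v\le\kappa N\log N<2^dM_v$, where $\kappa>0$ is a small constant. Then $v>u$. Define

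$$Y_1=Y\big(q_u(x,\cdot)\big),\qquad Y_2=Y\big(q_v(x,\cdot)-q_u(x,\cdot)\big).$$

Both variables depend only on the restriction of $Y$ to the cell of level $u$ containing $x$.

The variable $Y_1$ is normal with mean $Q_ug(x)$ and variance $O(N^{-\gamma})$. Put $c_0=1/(2\sqrt L)$ and $C_0=2\sqrt L$, and let $\bar Y_1$ be the point of $[c_0,C_0]$ nearest to $Y_1$. By Lemma 2.1 the mean of $Y_1$ lies in this interval, at a distance at least $c$ from its ends. Hence

$$\mathrm E\bar Y_1=Q_ug(x)+O\big(\exp(-cN^\gamma)\big).$$

The variable $Y_2$ is normal with mean $\eta=Q_vg(x)-Q_ug(x)=O(M_u^{-\alpha})$ and variance at most $CJ\kappa\log N$. Put $p=N^{-\gamma}$, define $t$ by $1-\Phi(t)=p$, and let $\lambda=\Phi'/(1-\Phi)$ be the normal hazard rate. We have $0<\lambda'<1$ and $\lambda(t)\ge t\ge\sqrt{\gamma\log N}$. Put $\sigma=c_0\lambda(t)$, and choose $\kappa$ so small that $\mathrm{Var}(Y_2)\le\sigma^2$.

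The variance of $Y_2$ is known, so by adding independent noise we obtain a normal variable $\bar Y_2$ with mean $\eta$ and variance exactly $\sigma^2$. Now

$$\mathrm P(\bar Y_2>\sigma t)=p\exp\Big\{\int_0^{\eta/\sigma}\lambda(t-y)\,dy\Big\}=p\big(1+\eta/c_0+O(\eta^2)\big).$$

Define

$$T(x)=\bar Y_1-c_0+c_0\,p^{-1}I(\bar Y_2>\sigma t).$$

Then $0\le T(x)\le C_0/p$. By Lemma 2.1, and because $2(1-\gamma)>1$,

$$\mathrm ET(x)=Q_vg(x)+O(M_u^{-2\alpha})=g(x)+O(e_N),\qquad e_N=(N\log N)^{-\alpha}.\tag{5}$$

Secondly, draw $n'=\lceil nN^{3\gamma}\rceil$ independent candidate points from the uniform distribution on $\mathcal X$. Suppose that $x$ is the $i$th candidate to fall into its cell of level $u$. Compute $T(x)$ from copy $2i-1$ and the same estimate $T'(x)$ from copy $2i$, using fresh auxiliary noise. Accept $x$ with probability $(p/C_0)^2T(x)T'(x)$. The output consists of the first $n$ accepted points. It is defined arbitrarily if fewer than $n$ points are accepted, or if some cell receives more than $J$ candidates.

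Since $n'/M_u\le2N^{4\gamma-b}\le2N^{-b/2}$, the last event has probability at most

$$CM_u(n'/M_u)^{J+1}=O(N^{-\alpha-1}).$$

At this cost we may analyse the procedure as if infinitely many copies were available. Different candidates then use different copies or different cells. Thus, given the candidates, the acceptances are independent, and by (5) the acceptance probability is a fixed function of $x$ of the form $(p/C_0)^2f(x)(1+O(e_N))$.

It follows that, given their number, the accepted points are independent with a common density $\tilde f=f(1+O(e_N))$. Their number is binomial with mean at least $cnN^\gamma$, so it is smaller than $n$ with probability $O(\exp(-cN^\gamma))$. Finally, $\|P^n_{\tilde f}-P_f^n\|\le\sqrt n\,H(P_{\tilde f},P_f)\le C\sqrt n\,e_N$. □

### 3.2 From a sample to white noise

Write $f_j=Q_jf$. In this section $w$ and $v$ denote levels with $M_w\asymp N^{1+\gamma}$ and $M_v\asymp N^2/n$. Put

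$$\rho=\sqrt n\,(N^2/n)^{-\alpha}.$$

Because $\gamma(1+4\alpha)\le b$,

$$n^2M_u^{-1-4\alpha}\le nN^{-4\alpha}\le\rho^2.\tag{6}$$

We have $1/(2L)\le f_u\le2L$. Expanding the square root around $f_u$ gives, uniformly on $\mathcal X$,

$$2\sqrt f=h_1+h_2+O(\rho/\sqrt n),\tag{7}$$

where

$$h_1=2f_u^{1/2}-\tfrac14f_u^{-3/2}(f_w-f_u)^2,\qquad h_2=f_u^{-1/2}(f_v-f_u).$$

Indeed, the cubic remainder is $O(M_u^{-3\alpha})=O(N^{-2\alpha})$. Replacing $f$ by $f_w$ in the quadratic term costs $O(M_u^{-\alpha}M_w^{-\alpha})=O(N^{-2\alpha})$. Replacing $f$ by $f_v$ in the linear term costs $O(M_v^{-\alpha})$. We will produce Gaussian observations of $h_1$ and $h_2$ separately.

By keeping a Poisson number of the observations, we produce from $D_N$ a Poisson process of intensity $Nf/2$ with error $e^{-cN}$. Random marking splits it into independent Poisson processes. For each $j=u,\dots,v-1$ we reserve a process of intensity $N_jf$, where

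$$N_j=\frac N{8(v-j)^2}.$$

The $N_j$ sum to less than $N/4$. The remainder is split into a bounded number of *batches*, which are independent Poisson processes of intensity $N'f$ with $N'\asymp N$.

If $\nu$ is a Poisson variable with mean $\lambda$ and $k$ is a positive integer, then

$$\mathrm E\,\nu I(\nu>k)=\lambda\,\mathrm P(\nu\ge k)\le\lambda^{k+1}/k!.\tag{8}$$

For a given $B>0$ this is $O(N^{-B})$ in two cases: when $\lambda=O(N^\gamma)$ and $k=\lceil N^{2\gamma}\rceil$, and when $\lambda=O(N^{-\gamma})$ and $k$ is a constant with $k\ge B/\gamma$.

**Lemma 3.2** *Let $\beta\in\mathbf R$ and $B>0$. From a bounded number of batches one can construct a random function $U_\beta$ with $0\le U_\beta\le2(2L)^{|\beta|}$, whose restrictions to the cells of level $u$ are independent, and for which $\|\mathrm EU_\beta-f_u^\beta\|_\infty=O(N^{-B})$.*

*Proof.* Put $\sigma=N^{-\gamma/2}$ and let $J\ge2B/\gamma$ be an integer. For $i=0,\dots,J$, let $F_i(x)$ be the sum of $q_u(x,y)/N'$ over the points $y$ of batch $i$. Its mean is $f_u(x)$, and its cumulant of order $k\ge2$ is $O((M_u/N)^{k-1})=O(\sigma^k)$. Thus $\mathrm E|F_i(x)-f_u(x)|^k=O(\sigma^k)$ for every fixed $k$.

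Let $F(x)$ be the point of $[1/(2L),2L]$ nearest to $F_0(x)$, and define

$$U'=\sum_{k=0}^J\binom\beta kF^{\beta-k}\prod_{i=1}^k(F_i-F).$$

The conditional mean of $U'$ given $F$ is the Taylor polynomial of $y\mapsto y^\beta$ around $F$, evaluated at $f_u$. Hence $\mathrm EU'=f_u^\beta+O(\sigma^{J+1})$. By Hölder's inequality, $\mathrm E|U'-f_u^\beta|^{J+1}=O(\sigma^{J+1})$.

Let $U_\beta$ be the point of $[0,2(2L)^{|\beta|}]$ nearest to $U'$. The value $f_u^\beta$ lies in this interval, at a distance at least $c$ from its ends. Therefore $|U_\beta-U'|\le C|U'-f_u^\beta|^{J+1}$, which proves the bound for the bias. On each cell, $U_\beta$ depends only on the Poisson points in that cell. □

**Lemma 3.3** *Let $Z_1,\dots,Z_J$ be independent random elements of $\mathbf H$ with a common mean $h$ and with $\|Z_i\|\le\sigma\le1$. From them one can produce $G_h$ with error $C_J\sigma^{J+1}$. The kernel does not depend on the laws of the $Z_i$, and $C_J$ depends only on $J$.*

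*Proof.* For $k\ge1$ define

$$\Psi_k(z_1,\dots,z_k)=\frac{\partial^k}{\partial t_1\cdots\partial t_k}\Lambda_{t_1z_1+\dots+t_kz_k}\Big|_{t=0}.$$

This is multilinear in $z_1,\dots,z_k$, and it is a universal polynomial in the $X(z_i)$ and the $\langle z_i,z_l\rangle$. Thus its norm in $L_q(G_0)$, $q<\infty$, is at most $C_{k,q}\prod_i\|z_i\|$. Also $\mathrm E_0\Psi_k=0$.

Given $Z_1,\dots,Z_J$, put

$$S=1+\sum_{k=1}^J\frac1{k!}\Psi_k(Z_1,\dots,Z_k),$$

and draw the output from the density $S_+/\mathrm E_0S_+$ with respect to $G_0$. Since $\mathrm E_0S=1$, the distance of this density from $S$ in $L_1(G_0)$ is at most

$$2\mathrm E_0S_-\le2\mathrm E_0|S-1|^{J+1}\le C_J\sigma^{J+1}.$$

By independence and multilinearity, the average of $S$ over $Z_1,\dots,Z_J$ is $1+\sum_{k=1}^J\Psi_k(h,\dots,h)/k!$. This is a partial sum of the Hermite expansion of $\Lambda_h$. Its squared distance from $\Lambda_h$ in $L_2(G_0)$ is $\sum_{k>J}\|h\|^{2k}/k!\le e\sigma^{2J+2}$. □

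**Lemma 3.4** *Let $h$ be either $h_1$ or $2f_u^{1/2}$, let $0<n'\le2N^{1-b}$, and let $B>0$. From a bounded number of batches one can produce $G_{\sqrt{n'}h}$ with error $O(N^{-B})$.*

*Proof.* Let $F(x)$ be the sum of $(q_w(x,y)-q_u(x,y))/N'$ over the points $y$ of one batch, replaced by zero on those cells of level $u$ which contain more than $\lceil N^{2\gamma}\rceil$ points. Then $|F|\le CN^{3\gamma}$, and $\mathrm EF=f_w-f_u+O(N^{-B-1})$ by (8). Let $F'$ be an independent copy of $F$.

Take $U_{1/2}$ and $U_{-3/2}$ from Lemma 3.2, with $B+1$ in place of $B$ and with separate batches. Put

$$\hat h=2U_{1/2}-\tfrac14U_{-3/2}FF'\qquad\text{or}\qquad\hat h=2U_{1/2},$$

according to the choice of $h$. Then $\mathrm E\hat h=h+O(N^{-B-1})$. For every cell $A$ of level $u$,

$$\|\sqrt{n'}\,\hat hI_A\|_2\le CN^{6\gamma}(n'/M_u)^{1/2}\le N^{-\gamma}.$$

Apply Lemma 3.3 in each space $L_2(A)$, using $J$ independent copies of $\hat h$. The outputs for different cells are independent, and together they produce $G_{\sqrt{n'}\mathrm E\hat h}$ with error $O(M_uN^{-\gamma(J+1)})$. Choose $J\ge(B+1)/\gamma$ and use (4). □

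The next lemma contains the main step. At the finest levels almost all cells contain no observation, and yet each cell must receive a normal vector with the correct mean.

**Lemma 3.5** *Let $n_1=16Ln$. From the processes of intensities $N_jf$, $u\le j<v$, one can produce $G_{\sqrt{n_1}(f_v-f_u)}$ with error $O(\rho)$.*

*Proof.* The coordinates in $V_u$ and in $V_v^\perp$ have mean zero and are generated without data. For each cell $A$ of level $j$, $u\le j<v$, we need an independent normal vector in $\mathbf R^r$ with identity covariance and mean

$$z_A=\sqrt{n_1}\int\psi_Af\,d\mu.$$

Since $\psi_A\perp V_j$, we have $|z_A|^2\le CnM_j^{-1-2\alpha}$.

Put $i=v-j$. Let $\nu_A$ be the number of points of the $j$th process in $A$, so that $\mathrm E\nu_A\le LN/M_j$. Let $k_j=\lceil(2\alpha+1)/\gamma\rceil$ if $M_j\ge N^{1+\gamma}$, and $k_j=\lceil N^{2\gamma}\rceil$ otherwise. In the second case $2^{id}=M_v/M_j\ge cN^{b-\gamma}$. Thus $k_j\le C2^{id/4}$ in both cases. Define

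$$Z_A=I(\nu_A\le k_j)\,\frac{\sqrt{n_1}}{N_j}\sum_x\psi_A(x),$$

where $x$ runs over the points of the $j$th process. One point contributes at most $C\sqrt{nM_j}/N_j\le Ci^22^{-id/2}$. By (8), the mean $\bar z_A=\mathrm EZ_A$ satisfies $|\bar z_A-z_A|=O(N^{-2\alpha-1})$. Moreover, for a sufficiently small constant $c$,

$$|Z_A|\,t_j\le\tfrac12,\qquad\text{where }t_j=c\,i^{-2}2^{id/4}.$$

Given the data, draw the output vector of $A$ from the density

$$1+\langle Z_A,y\rangle I(|y|\le t_j)$$

with respect to the standard normal law on $\mathbf R^r$. It integrates to one by symmetry. The outputs are independent over all cells and levels. The unconditional density of the output of $A$ is $1+\langle\bar z_A,y\rangle I(|y|\le t_j)$, which is at least $1/2$.

Since $|\bar z_A|\le1$ for large $N$, the squared Hellinger distance between this law and $G_{\bar z_A}$ is at most

$$4\mathrm E_0\big(\Lambda_{\bar z_A}-1-\langle\bar z_A,y\rangle\big)^2+4\mathrm E_0\langle\bar z_A,y\rangle^2I(|y|>t_j)\le C\big(|\bar z_A|^4+|\bar z_A|^2e^{-t_j^2/4}\big).$$

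By (4), replacing $\bar z_A$ by $z_A$, both in the target and in this bound, changes the constant and adds $O(N^{-4\alpha-2})$. There are $O(M_j)$ cells at level $j$ and $O(N^2)$ cells in all. The total squared Hellinger distance is therefore at most

$$C\sum_{j=u}^{v-1}n^2M_j^{-1-4\alpha}+C\sum_{j=u}^{v-1}nM_j^{-2\alpha}e^{-t_j^2/4}+CN^{-4\alpha}.$$

The first and the last term are $O(\rho^2)$ by (6). The middle term is at most

$$C\rho^2\sum_{i\ge1}2^{2is}\exp\big(-ci^{-4}2^{id/2}\big)=O(\rho^2).\qquad\square$$

**Theorem 3.6** *Under (A), if $n\le N^{1-b}$, then $\delta(D_N,W_n)\le C\sqrt n\,(N^2/n)^{-\alpha}$.*

*Proof.* By Lemma 3.5 we may assume, at the cost $O(\rho)$, that we have a process $Y$ with law $G_{\sqrt{n_1}(f_v-f_u)}$, independent of the batches. Take $U=U_{-1/2}$ from Lemma 3.2 with $B=2\alpha$, and put $\tilde U=U/\sqrt{8L}\in[0,1]$. With an independent standard Gaussian process $X'$, define

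$$Y_2(h)=Y(\tilde Uh)+X'\big((1-\tilde U^2)^{1/2}h\big).$$

Given $U$, this process has law $G_{\sqrt{2n}\,U(f_v-f_u)}$. Its unconditional law is thus a product over the cells $A$ of level $u$. The factor of $A$ is a mixture of Gaussian shifts with the random mean $\sqrt{2n}\,h_2I_A+\zeta_A$, where

$$\zeta_A=\sqrt{2n}\,(U-f_u^{-1/2})(f_v-f_u)I_A,\qquad\|\zeta_A\|_2^2\le CnM_u^{-1-2\alpha}\le1.$$

Let $\zeta_A'$ be an independent copy of $\zeta_A$. By (4), the chi-square divergence of the mixture from $G_{\sqrt{2n}\,h_2I_A}$ is

$$\mathrm Ee^{\langle\zeta_A,\zeta_A'\rangle}-1\le\|\mathrm E\zeta_A\|_2^2+Cn^2M_u^{-2-4\alpha}.$$

The sum over $A$ is $O(nN^{-4\alpha}+n^2M_u^{-1-4\alpha})=O(\rho^2)$ by (6). Hence we have produced $G_{\sqrt{2n}\,h_2}$ with error $O(\rho)$.

From other batches, Lemma 3.4 gives an independent process $Y_1$ whose law is within $O(N^{-2\alpha})=O(\rho)$ of $G_{\sqrt{2n}\,h_1}$. The law of $(Y_1+Y_2)/\sqrt2$ is then within $O(\rho)$ of $G_{\sqrt n(h_1+h_2)}$. The assertion follows from (7) and (4). □

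## 4 Lower Bounds

In this section we show that the bounds of Section 3 cannot be improved, and then give Euclidean and spherical examples. Assume (B). In both decision problems the decision is a vector $z\in\mathbf R^M$. The loss is

$$\tfrac12\big(1-\sin\langle z,\xi\rangle\big)\tag{9}$$

at $f_\xi$, and zero at all other members of $\mathbf F$. For (1) the vector $z$ will be restricted to a cube, and for (2) to an $\ell_1$-ball.

**Lemma 4.1** *Suppose that the signs $\xi_j$ are conditionally independent given the data, with conditional means $b_j$. Then every randomized decision $z$ satisfies*

$$|\mathrm E\sin\langle z,\xi\rangle|\le\mathrm E\sum_{j=1}^M|z_j||b_j|.$$

*Proof.* Given the data and $z$, the mean of $e^{i\langle z,\xi\rangle}$ is $\prod_j(\cos z_j+ib_j\sin z_j)$. All factors have modulus at most one. Hence the product differs from the real number $\prod_j\cos z_j$ by at most $\sum_j|b_j\sin z_j|$. □

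**Lemma 4.2** *Let $S$ be a symmetric law on $[-1,1]$ with second moment $\omega$. Let $U_1,\dots,U_k$ be independent with law $(1+\beta y)S(dy)$, where $0\le\beta\sqrt k\le1/2$. Then*

$$\mathrm E\sin\Big(k^{-1/2}\sum_{l=1}^kU_l\Big)\ge\frac15\,\omega\beta\sqrt k.$$

*Proof.* Write $\mathrm Ee^{iU_1/\sqrt k}=x_1+ix_2$. By symmetry of $S$,

$$1-\frac1{2k}\le x_1\le1,\qquad\frac{0.8\,\omega\beta}{\sqrt k}\le x_2\le\frac\beta{\sqrt k}.$$

Thus $(x_1+ix_2)^k$ has modulus at least $1/2$, and its argument $k\arctan(x_2/x_1)$ lies between $0.6\,\omega\beta\sqrt k$ and $1$. Use $\sin t\ge0.8t$ on $[0,1]$. □

**Theorem 4.3** *Under (B), for all $s>0$, $n\ge1$ and $N\ge2$,*

$$\delta(D_N,W_n)\ge c\min\big\{1,\sqrt n\,(N^2/n)^{-\alpha}\big\},\qquad\delta(W_N,D_n)\ge c\min\big\{1,\sqrt n\,(N\log N)^{-\alpha}\big\}.$$

*Each bound holds already for the difference of the minimax risks in (3), for a suitable loss with values in $[0,1]$.*

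*Proof.* For a given $M$, put $\epsilon=\min\{aM^{-\alpha},1/(3\sqrt n)\}$, and let $\xi$ have the uniform prior. In both models the likelihood factorizes over $j$, so Lemma 4.1 applies.

In $W_k$, the two possible means on the support of $g_j$ are at the distance

$$\eta_k=2\sqrt k\,\big\|\sqrt{1+\epsilon g_j}-\sqrt{1-\epsilon g_j}\big\|_2,$$

which does not depend on $j$. Since $|y|\le|\sqrt{1+y}-\sqrt{1-y}|\le\sqrt2|y|$ for $|y|\le1$,

$$2\epsilon\sqrt{ak/M}\le\eta_k\le3\epsilon\sqrt{k/M}.\tag{10}$$

Firstly, let the decisions satisfy $\max_j|z_j|\le M^{-1/2}$. In $D_N$, with observations $x_1,\dots,x_N$,

$$b_j=\tanh\sum_{l=1}^N\operatorname{artanh}\big(\epsilon g_j(x_l)\big),$$

so that $\sum_j|b_j|\le2\epsilon N$. By Lemma 4.1 every decision function has $\mathrm E\sin\langle z,\xi\rangle\le2\epsilon N/\sqrt M$.

In $W_n$, take $z_j=\hat\xi_j/\sqrt M$, where $\hat\xi_j$ is the maximum likelihood estimate. For every $\xi$, the products $\hat\xi_j\xi_j$ are independent signs with mean $\beta=2\Phi(\eta_n/2)-1$. Since $\eta_n\le1$, we have $\eta_n/3\le\beta\le\eta_n/2$. By (10) and Lemma 4.2 with $k=M$,

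$$\mathrm E_\xi\sin\langle z,\xi\rangle\ge\frac2{15}\,\epsilon\sqrt{an}\qquad\text{for every }\xi.$$

Choose $M=\lceil(900/a)\max\{1,N^2/n\}\rceil$. Then $2\epsilon N/\sqrt M\le\epsilon\sqrt{an}/15$. A minimax risk is at least a Bayes risk, so for the loss (9),

$$R(D_N)-R(W_n)\ge\epsilon\sqrt{an}/30.$$

This proves the first bound.

Secondly, let the decisions satisfy $\sum_j|z_j|\le\sqrt n$. In $D_n$, take $z_j=n^{-1/2}\sum_{l=1}^ng_j(x_l)$. Then $\langle z,\xi\rangle=n^{-1/2}\sum_lU_l$, where $U_l=\sum_j\xi_jg_j(x_l)$. Under $\mu$, the variable $U_l$ has a symmetric law $S$ with second moment at least $a$. Under $f_\xi$ it has the law $(1+\epsilon y)S(dy)$. By Lemma 4.2 with $k=n$,

$$\mathrm E_\xi\sin\langle z,\xi\rangle\ge a\epsilon\sqrt n/5\qquad\text{for every }\xi.$$

Choose $M=\lceil KN\log N\rceil$ with a large constant $K$, so that $\eta_N\le1$. In $W_N$ we have $b_j=\tanh(\xi_j\eta_N^2/4+\eta_NZ_j/2)$ with standard normal $Z_j$. Thus $\mathrm E\max_j|b_j|\le2\eta_N\sqrt{\log2M}$. By Lemma 4.1 and (10), every decision function has

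$$\mathrm E\sin\langle z,\xi\rangle\le6\epsilon\sqrt n\,\Big(\frac{N\log2M}M\Big)^{1/2}.$$

For large $K$ this is at most $a\epsilon\sqrt n/10$, uniformly in $N\ge2$. Hence $R(W_N)-R(D_n)\ge a\epsilon\sqrt n/20$, which proves the second bound. □

**Theorem 4.4** *Assume (A) and (B).*

(i) *If $s<d/2$, then (1) and (2) hold uniformly in $n\ge1$ and $N\ge2$. In particular, when $n\to\infty$ and $N=N(n)$,*

$$\delta(D_N,W_n)\to0\iff\frac N{n^{1/2+d/(4s)}}\to\infty,$$

$$\delta(W_N,D_n)\to0\iff\frac{N\log n}{n^{d/(2s)}}\to\infty.$$

(ii) *For every $s>0$ and every fixed $0<b<1$, (1) and (2) hold uniformly in $N\ge2$ and $1\le n\le N^{1-b}$.*

*Proof.* Part (ii) follows from Theorems 3.1, 3.6 and 4.3. For (i), take $b=1/2-\alpha$. If $n>N^{1-b}$, then

$$\sqrt n\,(N^2/n)^{-\alpha}\ge N^{b^2}\ge1,\qquad\sqrt n\,(N\log N)^{-\alpha}\ge N^{b/2}(\log N)^{-\alpha}\ge c.$$

Thus outside the range of (ii) the upper bounds are trivial, and Theorem 4.3 gives the lower bounds.

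The first equivalence is immediate from (1). By (2), the second deficiency tends to zero exactly when $N\log N/n^{d/(2s)}\to\infty$. Here $\log N$ may be replaced by $\log n$. Indeed, both ratios tend to zero if $N\le n$, both tend to infinity if $N\ge n^{d/s}$, and in between $\log N\asymp\log n$. □

At the critical smoothness $s=d/2$, Theorem 4.3 gives $\delta(D_N,W_n)\ge c\min\{1,n/N\}$. So even there, no constant multiple of the sample size is enough to replace white noise.

### 4.1 Euclidean case

Let $k=\lceil s\rceil-1$. Let $\|f\|_{(s)}$ be the maximum of the supremum norms of the partial derivatives of order at most $k$, and of the Hölder constants, with exponent $s-k$, of the derivatives of order $k$. Let $\mathcal X=[0,1]^d$ with Lebesgue measure, let $L>1$, and define

$$\mathbf F(s,L)=\big\{f\ \big|\ f\text{ density},\ f\ge1/L,\ \|f\|_{(s)}\le L\big\}.\tag{11}$$

By Taylor's theorem, $f$ is uniformly within $C2^{-js}$ of an element of $V_j$. This gives (A), with a larger constant.

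For (B), choose $M$ disjoint balls of radius $\varrho=cM^{-1/d}$ in the cube. Let $\chi:\mathbf R\to[0,1]$ be infinitely differentiable, equal to one near zero, and supported in $]-1,1[$. Let the $g_j$ be the translates to these balls of

$$g(x)=(x_1/\varrho)\,\chi\big(\|x\|^2/\varrho^2\big).$$

This function is odd in $x_1$, $|g|\le1$, and $\int g^2\asymp1/M$. The derivatives of order $l$ of $\sum_j\xi_jg_j$ are $O(\varrho^{-l})$, so $\|\sum_j\xi_jg_j\|_{(s)}=O(M^\alpha)$. Since $\|1\|_{(s)}=1<L$, condition (B) holds for a small $a$.

### 4.2 Spherical case

Let $\mathcal X=S_d$, $d\ge1$, and let $\mu$ be the uniform probability measure.

#### 4.2.1 Hölder densities

Define $\|f\|_{(s)}$ as the norm of $x\mapsto f(x/\|x\|)$ on the shell $1/2<\|x\|<2$, and define $\mathbf F(s,L)$, $L>1$, by (11).

**Theorem 4.5** *The spherical class $\mathbf F(s,L)$ satisfies (A) and (B). Hence Theorem 4.4 holds for it.*

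*Proof.* Project the boundary of $[-1,1]^{d+1}$ radially onto $S_d$. Up to a null set, this identifies the sphere with $2(d+1)$ copies of $[0,1]^d$. On each copy the density becomes $(f\circ\phi)J_\phi$, where the parameterization $\phi$ and its normalized Jacobian $J_\phi>0$ are infinitely differentiable on the closed cube. These densities have uniformly bounded Hölder norms and are bounded away from zero. Thus (A) follows as in Section 4.1.

For (B), choose $M$ disjoint caps of chordal radius $\varrho=cM^{-1/d}$. With $e=(0,\dots,0,1)$, let the $g_j$ be rotations to these caps of

$$g(x)=(x_1/\varrho)\,\chi\big(\|x-e\|^2/\varrho^2\big).$$

The reflection $x_1\mapsto-x_1$ preserves $\mu$ and changes the sign of $g$. The remaining estimates are those of Section 4.1. □

#### 4.2.2 Densities with bounded Laplacians

Let $s$ be an even integer, let $L>1$, and let $\Delta$ be the Laplace operator of the sphere. Consider the densities with $f\ge1/L$ and $\|\Delta^{s/2}f\|_\infty\le L$. This is a uniform version of a class in Klemelä (2003, Section 4.2.2).

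By elliptic regularity the class is bounded in the Zygmund space of order $s$, and this space is preserved by smooth charts and smooth multipliers (Taylor 2011, Chapter 13, Section 8). Thus on each cube the differences of order $s+1$ and step $t$ of $(f\circ\phi)J_\phi$ are $O(\|t\|^s)$. Whitney's theorem (Brudnyi 1970) bounds the error of the best approximation on a cube by polynomials of degree $s$ by a constant times the largest such difference within the cube. This gives (A). The functions $g_j$ above give (B), so Theorem 4.4 applies.

For example, when $s=2$ and $d\ge5$, the critical sample sizes are $n^{(d+4)/8}$ and $n^{d/4}/\log n$.

## 5 Arbitrary Gaussian Shift Experiments

Let $N=N(n)$. We say that *a Gaussian shift lies between $D_n$ and $D_N$* if there are separable Hilbert spaces $\mathbf H_n$ and maps $\theta_n:\mathbf F\to\mathbf H_n$ such that the experiments $E_n=(G_{\theta_n(f)}:f\in\mathbf F)$ satisfy

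$$\delta(D_N,E_n)\to0,\qquad\delta(E_n,D_n)\to0.$$

No linearity or continuity of $\theta_n$ is assumed. If $s<d/2$ and $E_n$ has to be one of the experiments $W_k$, then by Theorem 4.4 the critical exponent of $N$ is $\frac d{2s}\big(\frac12+\frac d{4s}\big)$. The next theorem finds the critical exponent over all choices of $E_n$. It applies to all classes of Sections 4.1 and 4.2.

**Theorem 5.1** *Assume (A), (B), and $s<d/2$.*

(i) *If $N\ge n^{d/(2s)+c}$ for a fixed $c>0$, then a Gaussian shift lies between $D_n$ and $D_N$.*

(ii) *If a Gaussian shift lies between $D_n$ and $D_N$, then $N\log n/n^{d/(2s)}\to\infty$.*

*Proof.* For (i), choose $b>0$ so small that $k=\lfloor N^{1-b}\rfloor$ satisfies $\sqrt n\,k^{-\alpha}\to0$. Let $u$ be the level of Section 3, and put $\theta_n(f)=2\sqrt{kf_u}$. By Lemma 3.4, $\delta(D_N,E_n)\to0$.

For large $N$ the function $f_u$ is a density in $\mathbf A(s,2L)$, and $E_n$ is white noise of size $k$ for this density. Since $n\le k^{2\alpha}$ ultimately and $2\alpha<1$, Theorem 3.1 produces $P_{f_u}^n$ from $E_n$ with error $O(\sqrt n\,k^{-\alpha})$. Finally, $\|P^n_{f_u}-P_f^n\|\le C\sqrt n\,M_u^{-\alpha}\to0$, because $M_u\ge k$.

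For (ii), suppose that $N\le An^{1/(2\alpha)}/\log n$ along a subsequence, with a constant $A$. Increasing $N$ only decreases $\delta(D_N,E_n)$, so we may take $N$ to be the integer part of this bound. Let $K\ge1$ be a constant to be chosen, and use (B) with

$$M=\lceil Kn^{1/(2\alpha)}\rceil,\qquad\epsilon=aM^{-\alpha}.$$

Then $n\epsilon^2\le1$ and $n\epsilon^2\to\tau^2=a^2K^{-2\alpha}$. The constants $C$ below do not depend on $A$ or $K$. Write $\theta(\xi)=\theta_n(f_\xi)$, let $\xi$ be uniformly distributed, and let $\xi^{(j)}$ be $\xi$ with the $j$th sign reversed.

Firstly, we replace $\theta$ by a nearby map which changes little, on average, when one sign is reversed. Let $\lambda=\lambda_n\to0$ be larger than $n^{-1/2}$ and than both deficiencies, and put $p=\lambda^2/(N\epsilon^2)$. Since $N\epsilon^2\to\infty$ and $M/N\to\infty$, we have $1/M\le p\le1$ ultimately.

If $\xi$ and $\xi'$ differ in $l$ places, then $H^2(P_{f_\xi},P_{f_{\xi'}})\le2\epsilon^2l/M$. Hence

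$$\|G_{\theta(\xi)}-G_{\theta(\xi')}\|\le(2N\epsilon^2l/M)^{1/2}+2\lambda.$$

By (4), $\|\theta(\xi)-\theta(\xi')\|\le C\lambda$ when $l\le pM$. By the triangle inequality, for every $l$,

$$\|\theta(\xi)-\theta(\xi')\|\le C\lambda\big(1+l/(pM)\big).$$

Now let $\xi'$ be obtained from $\xi$ by redrawing each coordinate independently with probability $p$. Then $l$ is binomial with parameters $M$ and $p/2$, so

$$\mathrm E\big(\|\theta(\xi)-\theta(\xi')\|^2\,\big|\,\xi\big)\le C\lambda^2.$$

Define $\bar\theta(\xi)=\mathrm E(\theta(\xi')\,|\,\xi)$ and $\eta_j(\xi)=\|\bar\theta(\xi)-\bar\theta(\xi^{(j)})\|$. We have $\max_\xi\|\bar\theta(\xi)-\theta(\xi)\|\le C\lambda$.

Consider the Fourier–Walsh expansion $\theta(\xi)=\sum_I\hat\theta_I\prod_{j\in I}\xi_j$, see O'Donnell (2014, Chapter 2). The coefficients of $\bar\theta$ are $(1-p)^{|I|}\hat\theta_I$. Since $lp(1-p)^{2l}\le1-(1-p)^l$ for all integers $l\ge0$,

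$$\sum_{j=1}^M\mathrm E\eta_j^2=4\sum_I|I|(1-p)^{2|I|}\|\hat\theta_I\|^2\le\frac2p\,\mathrm E\|\theta(\xi)-\theta(\xi')\|^2\le CN\epsilon^2.\tag{12}$$

Secondly, we show that a simulated sample depends only weakly on the signs of the cells which it visits. By (4) and $\delta(E_n,D_n)\to0$, some kernel takes the measures $G_{\bar\theta(\xi)}$ to laws $\Pi_\xi$ on $\mathcal X^n$ with $\max_\xi\|\Pi_\xi-P^n_{f_\xi}\|\to0$. Let $\pi_\xi$ be the density of the part of $\Pi_\xi$ which is absolutely continuous with respect to $\mu^n$. Put

$$y(\xi,x)=\min\{1,\pi_\xi(x)\},\qquad y_0(\xi,x)=\min\Big\{1,\prod_{i=1}^nf_\xi(x_i)\Big\}.$$

From now on $x$ has law $\mu^n$ and is independent of $\xi$. Then

$$\mathrm E(y-y_0)^2\le\mathrm E|y-y_0|\to0.\tag{13}$$

Fix $\xi$ and $j$, and put $t=\eta_j^2/2+2\eta_j\sqrt{\log M}$. Under $G_{\bar\theta(\xi)}$, the log-likelihood ratio against $G_{\bar\theta(\xi^{(j)})}$ exceeds $t$ with probability at most $M^{-2}$. Hence $\Pi_\xi\le e^t\Pi_{\xi^{(j)}}+M^{-2}$ on every measurable set, and therefore

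$$\int\big(\pi_\xi-e^t\pi_{\xi^{(j)}}\big)_+\,d\mu^n\le M^{-2}.$$

The same holds with $\xi$ and $\xi^{(j)}$ interchanged. For $z\ge0$ we have $\min\{1,e^tz\}-\min\{1,z\}\le\min\{1,t\}$, and $\min\{1,t\}^2\le C\eta_j^2\log M$. It follows that

$$\big(y(\xi,x)-y(\xi^{(j)},x)\big)^2\le C\eta_j(\xi)^2\log M+e_j(\xi,x),\tag{14}$$

where $e_j\ge0$ and $\int e_j\,d\mu^n\le4M^{-2}$.

Let $I(x)$ be the set of those $j$ for which $g_j(x_i)\ne0$ for some $i$. Then $\mathrm P(j\in I(x))\le n/M$. Let $\xi^*$ be $\xi$ with all signs in $I(x)$ reversed. The Poincaré inequality on the discrete cube states that $\mathrm{Var}\,F\le\frac14\sum_j\mathrm E(F(\xi)-F(\xi^{(j)}))^2$. Apply it to the coordinates in $I(x)$, conditionally on $x$ and on the other coordinates. Under this conditioning $\xi$ and $\xi^*$ have the same law. Together with (14) and (12) this gives

$$\begin{aligned}\mathrm E\big(y(\xi,x)-y(\xi^*,x)\big)^2&\le\mathrm E\sum_{j\in I(x)}\big(y(\xi,x)-y(\xi^{(j)},x)\big)^2\\&\le Cn\epsilon^2\,\frac{N\log M}M+\frac4M\le\frac{C\tau^2A}K+o(1).\end{aligned}\tag{15}$$

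Thirdly, we calculate the same quantity for a true sample. The variables $U_i=\sum_j\xi_jg_j(x_i)$ are independent, identically distributed, symmetric and bounded by one, with variance in $[a,1]$. The products in $y_0(\xi,x)$ and $y_0(\xi^*,x)$ are $\prod_i(1+\epsilon U_i)$ and $\prod_i(1-\epsilon U_i)$.

Along a further subsequence, $n\epsilon^2\,\mathrm{Var}(U_1)\to\sigma^2$, where $a\tau^2\le\sigma^2\le1$. By the central limit theorem, the logarithms of the two products converge jointly in law to $\sigma Z-\sigma^2/2$ and $-\sigma Z-\sigma^2/2$, with a standard normal $Z$. When $Z\ge1$, the first limit is nonnegative and the second is at most $-\sigma$. Thus

$$\lim\mathrm E\big(y_0(\xi,x)-y_0(\xi^*,x)\big)^2\ge\mathrm P(Z\ge1)(1-e^{-\sigma})^2\ge a\tau^2/30.$$

The pair $(\xi^*,x)$ has the same law as $(\xi,x)$. Hence (13) and (15) give $a/30\le CA/K$, which is false for large $K$. □
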